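# Rank-Free Convergence of Muon with a Fixed Number of Newton–Schulz Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh (2026) bounded the convergence rate of Muon with $q$ Newton–Schulz steps by the exact-SVD rate times a factor $\chi_q$. Their factor depends on the smallest singular values met along the run. Later analyses remove this dependence, but they lose a power of the rank $r$ unless $q$ grows like $\log r$. We remove both dependences by changing only the scaling that precedes the Newton–Schulz steps. The new scaling uses thin Gaussian sketches, and all of its matrix products together cost at most one full-size product. For every $q$, the method attains the minimax-optimal sample complexity, with
$$\chi_q=1+\mathcal O\big(\log^2(eK_q)/K_q\big),$$
where $K_q\ge(3/2)^q$ is the slope of the Newton–Schulz map at zero and the hidden constant is universal. Some change of this kind is necessary: with any scalar scaling, the factor is $\Omega(\sqrt{r/K_q})$ under every deterministic rule for the stepsize and momentum.

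## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an approximate polar factor of its momentum. The approximation is computed by dividing the momentum by a scalar and applying a few Newton–Schulz steps. These steps use only matrix products, which is what makes the method affordable.

Kim and Oh (2026) analyzed this computation under operator-norm smoothness $L$, noise variance $\sigma^2$ and initial gap $D$. For $m\times n$ matrices with $r=\min\{m,n\}$ and batch size $B$, they bound the average nuclear norm of the gradient over $T$ iterations by
$$
\chi_q\cdot\mathcal O\left(\sqrt{\frac{LD}{T}}+\frac{\sigma r}{\sqrt{BT}}+\Big(\frac{r\sigma^2LD}{BT}\Big)^{1/4}\right).\tag{1}
$$
Here $1/\chi_q$ is the infimum of the nonzero singular values of the updates. For fixed $q$ this can be arbitrarily small. It is at most $K_q/\sqrt r$ as soon as one momentum matrix has full rank.

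The strongest unconditional result we know for these steps is due to Zhang and Lin (2026). They bound the relative loss in nuclear-norm alignment by $r/K_q$, which is useful once $q$ is of order $\log r$.

**Research questions.**

- Can a fixed number of Newton–Schulz steps give the SVD rate, with a factor independent of the rank and of the spectrum?
- How fast can such a factor approach one?
- Can tuning the original algorithm achieve this?

Our contributions are as follows.

- **A rank-free rate for every $q$.** With a sketched pre-scaling, (1) holds with a universally bounded $\chi_q$ and without its middle term (Theorem 1). The assumptions, stepsize and momentum are those of Kim and Oh.
- **Nearly sharp dependence on $q$.** The alignment loss falls from $r/K_q$ to $\mathcal O(\log^2(eK_q)/K_q)$, for the arithmetic of one extra product (Theorem 2). Alignment $1-\delta$ therefore costs $\mathcal O(\log(1/\delta))$ products' worth of work, in place of $\mathcal O(\log(r/\delta))$.
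- **A separation from scalar scaling.** For $r\ge K_q+1$, the worst-case factor under scalar scaling is of exact order $\sqrt{r/K_q}$ (Theorem 3).

## 2 Related work

**Muon with inexact orthogonalization.** Shen et al. (2025) analyze the exact polar step, and Kim and Oh (2026) treat finitely many Newton–Schulz steps. Choudhury et al. (2026) and Zhang and Lin (2026) measure inexactness by alignment with the momentum, as we do. Chang et al. (2026) obtain alignment $1/(2\sqrt r)$ for any number of steps of the tuned quintic. Peng et al. (2026) prove rank-free bounds in Frobenius geometry, where passing to nuclear-norm stationarity can cost $\sqrt r$. Li and Tsuchiya (2026) study nonsmooth objectives.

**Cheaper orthogonalization.** Amsel et al. (2025) optimize the polynomials, and Dev et al. (2026) reuse work across iterations. The two closest algorithms are those of Choudhury et al. (2026), who orthogonalize inside a sketched subspace, and Sun et al. (2026), who deflate leading singular values before normalizing.

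**Borrowed tools.** Gaussian sketches of a leading subspace are standard (Halko et al., 2011). Musco et al. (2018) combine polynomial filters with deflation for spectral sums, and Lacotte and Pilanci (2020) adapt a sketch size to an effective dimension. Our momentum analysis follows Cutkosky and Mehta (2020) and Kim and Oh (2026). The lower bound uses interpolation along a prescribed trajectory, as in Cartis et al. (2010) and Drori and Shamir (2020).

**Key distinctions.** Our pre-scaling discards no singular direction and computes no factorization. It shrinks the large singular values gradually while almost preserving the polar factor. To our knowledge, it gives the first guarantee at fixed $q$ and constant overhead that is uniform over ranks and spectra.

## 3 Preliminaries

### 3.1 Notations

The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a compact SVD $X=P\Sigma V^\top$, set $\operatorname{Polar}(X)=PV^\top$. The Loewner order is $\preceq$. By transposition we assume $r=n\le m$.

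Arithmetic is exact. Multiplying an $m\times n$ matrix by an $n\times k$ matrix costs $mnk$ multiplications, so a *full-size product* costs $mnr$. A standard Newton–Schulz step uses at least two full-size products.

### 3.2 Problem Setting: Nonconvex Optimization

We minimize a differentiable $f:\mathbb R^{m\times n}\to\mathbb R$ with $D=f(W_0)-\inf f\in(0,\infty)$.

**Assumption 1 (Smoothness).** For all $X,Y$, $\ \|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$.

**Assumption 2 (Bounded variance).** Samples are independent. Each gives an unbiased estimate $\nabla f(W;\xi)$ of $\nabla f(W)$ with $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$.

A run attains *$\epsilon$-stationarity* if $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\epsilon$.

### 3.3 Newton–Schulz polynomial and filter polynomial

For $\kappa\ge1$, let
$$
p_\kappa(\lambda)=\sum_{i=0}^{\kappa}\binom{2i}{i}4^{-i}(1-\lambda)^i,\qquad \varphi_\kappa(x)=x\,p_\kappa(x^2).
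$$
One Newton–Schulz step is $X\mapsto Xp_\kappa(X^\top X)$. Write $\Phi(X)$ for the result of $q\ge0$ steps. It applies the $q$-fold composition $\phi$ of $\varphi_\kappa$ to each singular value. Its *gain* is
$$K=K_q=p_\kappa(0)^q\ge(3/2)^q.$$

**Proposition 1 (Newton–Schulz map).** For $x\in(0,1]$,
$$
0\le1-\varphi_\kappa(x)\le(1-x^2)^{\kappa+1},\qquad x\le\phi(x)\le\min\{1,Kx\},\qquad \frac1{\phi(x)}\le1+\frac1{Kx}.
$$

To select the large singular values, we use the majority polynomial
$$
b_\ell(\lambda)=\sum_{i=\ell}^{2\ell-1}\binom{2\ell-1}{i}\lambda^i(1-\lambda)^{2\ell-1-i}.
$$

**Proposition 2 (Filter).** Put $h(x)=b_\ell(x^2)$, $\ \psi(x)=x-\frac12x^2h(x)^2\varphi_\ell(x)$ and $\gamma=(3/4)^\ell$. For $x\in(0,1]$:

1. $0\le h(x)\le\min\{1,\sqrt2\,x\}$ and $0\le h(x)(1-\varphi_\ell(x))\le2\gamma x$.
2. $x/2\le\psi(x)\le\min\{x,0.71\}$ and $\psi(x)^{-2}\le x^{-2}+6$.

### 3.4 Muon Algorithm with Sketched Pre-Scaling

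Let $c>0$ be the small universal constant fixed in Appendix A.1. Set
$$
a=\tfrac54,\qquad \ell=\lceil10\ln(K/c)\rceil,\qquad \rho=c/\ell^2.\tag{2}
$$

> **Algorithm 1 (Muon).** Set $M_0=0$. For $t=1,\dots,T$:
>
> 1. $G_t=\frac1B\sum_{i=1}^B\nabla f(W_{t-1};\xi_{t,i})$ and $M_t=\beta M_{t-1}+G_t$.
> 2. $O_t=\operatorname{Orth}(M_t)$, using fresh randomness.
> 3. $W_t=W_{t-1}-\eta O_t$.

> **Algorithm 2 ($\operatorname{Orth}(M)$).** Return $0$ if $M=0$. Otherwise:
>
> 1. Set $X_0=M/\|M\|_F$ and $\nu_0=1$.
> 2. For $j=0,1,\dots$, as long as $w_j:=\nu_j/(\rho r)\le1$:
>    - Set $k_j=\lfloor r\,w_j^{1/4}/(140\ell)\rfloor$, and draw $S_j\in\mathbb R^{n\times k_j}$ with i.i.d. $\mathcal N(0,1/k_j)$ entries.
>    - $Y_j=X_j\,b_\ell(X_j^\top X_j)\,S_j$.
>    - $X_{j+1}=a\big(X_j-\tfrac12Y_jY_j^\top X_j\,p_\ell(X_j^\top X_j)\big)$.
>    - $\nu_{j+1}=a\nu_j+\|X_{j+1}\|_F^2$.
> 3. Let $J$ be the first index with $w_J>1$. Compute $O=\Phi(X_J)$ by $q$ Newton–Schulz steps.
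> 4. Return $O$ if $\|O\|_F\le\sqrt r$, and $0$ otherwise.

Deleting line 2 gives ordinary Frobenius-normalized Muon. In line 2, the polynomials are applied to the thin matrices $S_j$ and $X_j^\top Y_j$ by Horner's rule, so $X_j^\top X_j$ is never formed. Line 4 guards against a rare inaccurate sketch.

## 4 Main Results

From now on,
$$
\chi_q:=1+\frac{60}{\rho K}\ \le\ 1+C\,\frac{\ln^2(eK)}{K},\tag{3}
$$
where $C$ is universal. In particular, $\chi_q$ is bounded by a universal constant over all $q$ and $\kappa$.

### 4.1 Convergence of Muon with Sketched Pre-Scaling

**Theorem 1 (Rank-free convergence).** Let Assumptions 1 and 2 hold, and let $q\ge0$ and $\kappa\ge1$. Run Algorithm 1 with
$$
1-\beta=\min\Big\{1,\sqrt{\frac{LDB}{r\sigma^2T}}\Big\},\qquad \eta=\sqrt{\frac{(1-\beta)D}{LT}},
$$
where $\beta=0$ if $\sigma=0$. Then
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le9\chi_q\max\left\{\sqrt{\frac{LD}{T}},\ \Big(\frac{r\sigma^2LD}{BT}\Big)^{1/4}\right\}.\tag{4}
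$$
Hence $\epsilon$-stationarity takes $\mathcal O\big(1+LD\epsilon^{-2}+r\sigma^2LD\,B^{-1}\epsilon^{-4}\big)$ iterations, with a universal constant.

**Discussion of Theorem 1.** The same proof gives (4) with factor $1$ for the exact polar step. A single Newton–Schulz step therefore matches the SVD bound up to a universal constant.

The remaining $r$ in (4) is unavoidable. Zhang and Lin (2026, Theorem 3.1) prove that any randomized method using only stochastic gradients needs $\Omega(r\sigma^2LD\epsilon^{-4})$ samples. Their bound applies when $\epsilon$ is below a constant multiple of $\min\{\sqrt{LD},\sigma\}$ and $\max\{m,n\}=\widetilde\Omega(LD\epsilon^{-2})$. Their noise has bounded second moment in nuclear norm, so it satisfies Assumption 2. Theorem 1 with $B=1$ is thus minimax optimal in that regime.

### 4.2 Cost and Accuracy of the Orthogonalization

**Theorem 2 (Rank-free orthogonalization).** For every $M\ne0$, the output $O$ of Algorithm 2 has the following properties.

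1. **Cost.** The matrix products in line 2 always use at most $mnr$ multiplications in total. The other work in that line is $\mathcal O(mn\log r)$.
2. **Alignment.**
$$\mathbb E\langle M,O\rangle\ge\frac{\|M\|_*}{\chi_q},\qquad \mathbb E\|O\|_{\rm op}^2\le1+\frac1{100K}.$$
3. **Polar approximation.** For $\tau\in(0,1]$, let $\Pi_\tau$ project onto the right singular vectors of $M$ with singular value at least $\tau\|M\|_*/r$. With probability at least $1-2e^{-\sqrt r}$, we have $\|O\|_{\rm op}\le1$ and, for all such $\tau$,
$$\|(O-\operatorname{Polar}(M))\Pi_\tau\|_{\rm op}\le(\chi_q-1)/\tau.$$

**Discussion of Theorem 2.** Part 3 says that a direction is resolved according to its size relative to the *mean* singular value. Under Frobenius normalization the reference is $\|M\|_F$, which can be $r$ times larger.

The alignment bound is sharp for this algorithm up to the logarithm in (3). For $M=\operatorname{diag}(1,1/(2K))$, line 2 is skipped and the second output singular value is at most $1/2$. The relative loss is then at least $1/(6K)$. The same example applies to every scalar scaling into the unit ball. So the doubly exponential decay that Kim and Oh obtain for a given spectrum cannot hold uniformly.

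### 4.3 Proof Sketch for Theorem 1

The sketches at iteration $t$ are independent of the past. Theorem 2 can therefore be applied conditionally in the descent lemma. This gives an expected decrease of $\eta\|\nabla f(W_{t-1})\|_*/\chi_q$, up to the momentum error and a second-order term. Bounding the initial gradient directly in nuclear norm removes the middle term of (1). Appendix B has the details.

### 4.4 Proof Sketch for Theorem 2

Early in the loop, few singular values are near one, so a thin sketch captures them. On those directions, $X_jp_\ell(X_j^\top X_j)$ is exponentially close to $Q=\operatorname{Polar}(X_j)$. The update is therefore close to
$$a\big((X_jX_j^\top)^{1/2}-\tfrac12Y_jY_j^\top\big)Q,$$
which changes only the symmetric factor. Large singular values shrink, and small ones grow by the factor $a$. The sketch widths grow geometrically, so the last few rounds dominate the cost.

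To make this precise, fix a compact SVD $X_0=P_0H_0V^\top$ and put $s=\operatorname{tr}H_0=\|X_0\|_*$. Call $X_j$ *admissible* if $X_j=P_jH_jV^\top$, where $P_j$ has orthonormal columns and $H_j$ is symmetric with $0\prec H_j\preceq I$. In that case define the sketch error
$$E_j=H_j(V^\top S_jS_j^\top V-I)H_j.$$

**Lemma 1 (One round).** Suppose $X_j$ is admissible and $\|E_j\|_{\rm op}\le\delta\le1/20$. Then $X_{j+1}$ is admissible, $\|P_{j+1}-P_j\|_{\rm op}\le4\delta\gamma$, and
$$
H_{j+1}^2\preceq(1+2\delta)^2a^2H_j^2,\qquad H_{j+1}^{-2}\preceq(1-2\delta)^{-2}a^{-2}(H_j^{-2}+6I).
$$

Early rounds are cheap enough to be oversampled, which makes their errors summable.

**Lemma 2 (All sketches are accurate).** Put $\delta_j=w_j^{1/8}/740$. Then $\sum_{j<J}\delta_j\le1/20$. The event $\mathcal G$ that $\|E_j\|_{\rm op}\le\delta_j$ for all $j<J$ satisfies
$$\Pr(\mathcal G^c)\le\min\{2e^{-\sqrt r},\ \gamma/(4r)\}.$$

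The counter $\nu_j$ lets the loop stop at the right scale without knowing $\|M\|_*$.

**Lemma 3 (State at exit).** On $\mathcal G$,
$$
\|P_J-P_0\|_{\rm op}\le\gamma/5,\qquad H_J^{-2}\preceq(2a^{-J}H_0^{-1}+4I)^2,\qquad ra^{-J}\le13s/\rho.
$$

Appendix D proves the lemmas and deduces Theorem 2.

### 4.5 Comparisons with Scalar Scaling and Muon with SVD

**Theorem 3 (The factor under scalar scaling).**

1. If line 2 of Algorithm 2 is deleted, then (4) holds with $1+\sqrt{r/K}$ in place of $\chi_q$.
2. Let $r\ge K+1$ and $\sigma=0$. Consider any method of the form
$$M_0=0,\qquad M_t=\beta_tM_{t-1}+\nabla f(W_{t-1}),\qquad W_t=W_{t-1}-\eta_t\Phi(M_t/\alpha_t).$$
Here $\eta_t,\beta_t\ge0$ and $\alpha_t\ge\|M_t\|_{\rm op}$ may be any deterministic functions of $L,D,T$ and the gradients seen so far. Then there is an $f$ satisfying Assumption 1, with initial gap $D$, such that
$$
\min_{0\le t\le T}\|\nabla f(W_t)\|_*\ge\frac18\sqrt{LD\,\min\Big\{1,\frac{r-1}{KT}\Big\}}.
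$$

**Discussion of Theorem 3.** Part 2 covers the scaling $\alpha_t=\max\{1,\|M_t\|_F\}$ of Kim and Oh, as well as exact spectral normalization. For $\epsilon<\sqrt{LD}/8$, these methods need $\Omega\big((r/K)LD\epsilon^{-2}\big)$ iterations. At fixed $q$ and $\kappa$, Algorithm 1 thus saves a factor of order $r$ in the noiseless case, at the same order of cost per iteration. Scalar scaling can match its iteration count only with $K=\Omega(r)$, which for fixed $\kappa$ means $q=\Omega(\log r)$.

**Table 1.** Factor multiplying the SVD rate. Rows 3 and 4 convert the cited alignment bounds to our setting.

| Method | Factor |
|---|---|
| Exact SVD | $1$ |
| Kim and Oh (2026) | trajectory dependent; at least $\sqrt r/K$ at full rank |
| Chang et al. (2026), tuned quintic | $\mathcal O(\sqrt r)$ |
| Zhang and Lin (2026), $\kappa=2$, $K>r$ | $(1-r/K)^{-1}$ |
| Scalar scaling, $r\ge K+1$ (Theorem 3) | $\Theta(\sqrt{r/K})$ |
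| **Sketched pre-scaling (Theorem 1)** | $1+\mathcal O(\log^2(eK)/K)$ |

The pre-scaling also works with the coefficients used in practice.

**Corollary 1 (Other polynomials).** Take $K=1$ in (2). In line 3, apply to the singular values any odd polynomial $\tilde\phi$ with $x/2\le\tilde\phi(x)\le1$ on $[0,1]$. Then (4) holds with the universal factor $6\chi_0$.

Peng et al. (2026) show that every iterate of the quintic $3.4445x-4.775x^3+2.0315x^5$ lies between $\frac{17}{25}x$ and $\frac54$ on $[0,1]$. Corollary 1 therefore covers any number of these steps, with the output multiplied by $4/5$.

## 5 Conclusion

A fixed number of Newton–Schulz steps gives the exact-polar rate, uniformly over ranks and spectra, after a pre-scaling whose products cost one full-size product. No scalar scaling has this property.

The result is asymptotic, and we report no experiments. Our constants are very large: with the value of $c$ used in the proof, line 2 would not be entered at present-day layer sizes. The pre-scaling also takes $\mathcal O(\log r)$ sequential rounds, so the saving is in arithmetic and not in depth. Practical constants and a finite-precision analysis remain open.

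## References

- N. Amsel, D. Persson, C. Musco, R. Gower (2025). The Polar Express. arXiv:2505.16932.
- C. Cartis, N. Gould, Ph. Toint (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20.
- D. Chang et al. (2026). Muse: Representation geometry of Muon beyond normalized momentum. arXiv:2607.14536.
- S. Choudhury, X. Cheng, M. Takáč, S. Na, M. Kolar (2026). Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- B. Dev, S. Bohara, M. Takáč, S. Horváth (2026). CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371.
- Y. Drori, O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
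- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- A. Horn, R. Steinberg (1959). Eigenvalues of the unitary part of a matrix. *Pacific J. Math.* 9.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- G. Y. Kim, M.-h. Oh (2026). Convergence of Muon with Newton–Schulz. *ICLR*; arXiv:2601.19156.
- V. Koltchinskii, K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- J. Lacotte, M. Pilanci (2020). Effective dimension adaptive sketching methods for faster regularized least-squares optimization. *NeurIPS*.
- M. Li, T. Tsuchiya (2026). Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288.
- C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff (2018). Spectrum approximation beyond fast matrix multiplication. *ITCS*.
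- H. Peng, H. Wang, Y. Yu (2026). Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595.
- W. Shen et al. (2025). On the convergence analysis of Muon. arXiv:2505.23737.
- H. Sun, S. Kang, H. Yang (2026). Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming. arXiv:2609.21102.
- J. Zhang, T. Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Appendix

### A.1 Basic Facts

We use $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op}$ and $\|X\|_*\le\sqrt r\|X\|_F$. On positive definite matrices, inversion reverses the Loewner order and the square root preserves it.

Integrating Assumption 1 along a segment gives the descent lemma
$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_{\rm op}^2.\tag{5}
$$
Taking $X=W_0$ and $Y=W_0-L^{-1}\|\nabla f(W_0)\|_*\operatorname{Polar}(\nabla f(W_0))$ yields
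$$\|\nabla f(W_0)\|_*\le\sqrt{2LD}.\tag{6}$$

**Gaussian sample covariance (Koltchinskii and Lounici, 2017).** There is a universal $C_0\ge1$ with the following property. Let $\widehat\Sigma=\frac1k\sum_{i\le k}z_iz_i^\top$ for i.i.d. $z_i\sim\mathcal N(0,\Sigma)$, and let $r_\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le C_0\|\Sigma\|_{\rm op}\max\Big\{\sqrt{\tfrac{r_\Sigma}k},\tfrac{r_\Sigma}k,\sqrt{\tfrac uk},\tfrac uk\Big\}.
$$
In particular, if $\Sigma\preceq I$ and $\max\{1,\operatorname{tr}\Sigma\}\le u\le k$, then
$$
\Pr\big(\|\widehat\Sigma-\Sigma\|_{\rm op}>C_0\sqrt{u/k}\big)\le e^{-u}.\tag{7}
$$

We fix $c=(13000\,C_0)^{-4}$. Since $\gamma\le e^{-0.28\ell}$ and $\ell^2e^{-\ell/10}\le55$, the choice (2) gives
$$\ell^2\gamma\le55(c/K)^{1.8}\le\frac c{180K}.\tag{8}$$

### A.2 The Two Polynomials

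**Proof of Proposition 1.** Put $u=1-x^2$. The series $1/x=\sum_{i\ge0}\binom{2i}i4^{-i}u^i$ has positive decreasing coefficients. Its tail after degree $\kappa$ therefore lies in $[0,u^{\kappa+1}/x]$. Multiplying by $x$ proves the first claim.

Let $K_1=p_\kappa(0)$. Since $1\le p_\kappa\le K_1$ on $[0,1]$, we have $x\le\varphi_\kappa(x)\le\min\{1,K_1x\}$. Iterating proves the second claim.

The derivative $\varphi_\kappa'$ is an even polynomial of degree $2\kappa$. By the first claim, it vanishes to order $\kappa$ at $1$. Hence $\varphi_\kappa'(x)=K_1(1-x^2)^\kappa$. Let $g(x)=K_1x/(1+(K_1-1)x)$. The ratio
$$\varphi_\kappa'(x)/g'(x)=(1-x^2)^\kappa(1+(K_1-1)x)^2$$
is log-concave on $[0,1)$ and equals $1$ at $0$. So $\varphi_\kappa-g$ first increases and then decreases. It vanishes at $0$ and $1$, so it is nonnegative. Equivalently,
$$\frac1{\varphi_\kappa(x)}-1\le\frac1{K_1}\Big(\frac1x-1\Big).$$
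Iterating $q$ times proves the third claim. ∎

**Proof of Proposition 2.** Write $\lambda=x^2$. The value $b_\ell(\lambda)$ is the probability that a $\mathrm{Binomial}(2\ell-1,\lambda)$ variable is at least $\ell$. Markov's inequality gives $h\le\min\{1,2x^2\}$, so $h^2\le2x^2$.

For $\lambda\le1/2$, bound each $\lambda^i(1-\lambda)^{2\ell-1-i}$ by its value at $i=\ell$. The binomial coefficients sum to $4^{\ell-1}$, so
$$b_\ell(\lambda)\le\lambda\,(4\lambda(1-\lambda))^{\ell-1}\le\lambda.\tag{9}$$
If $\lambda\le1/4$, this gives $h\le\frac43\gamma x^2$. If $\lambda\ge1/4$, Proposition 1 gives $1-\varphi_\ell\le\gamma$. In both cases $h(1-\varphi_\ell)\le2\gamma x$, proving part 1.

Write $\psi=x(1-y/2)$, where $y=xh^2\varphi_\ell$ satisfies $0\le y\le\min\{1,2x^2\}$. Then $x/2\le\psi\le x$. Convexity gives $(1-y/2)^{-2}\le1+3y$, so $\psi^{-2}\le x^{-2}+6$.

If $\lambda\le1/2$, then $\psi\le x<0.71$. If $\lambda\ge1/2$, then (9) and the symmetry $b_\ell(\lambda)=1-b_\ell(1-\lambda)$ give $h\ge x^2$. Since $\varphi_\ell\ge x$,
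$$\psi\le x-x^7/2\le\tfrac67(2/7)^{1/6}<0.71.\qquad∎$$

## B Muon with Finite Newton–Schulz Iteration

**Proof of Theorem 1.** We prove (4) with factor $\chi\ge1$ for any orthogonalizer that satisfies, for every $M$,
$$
\mathbb E\langle M,O\rangle\ge\|M\|_*/\chi,\qquad\mathbb E\|O\|_{\rm op}^2\le\mu^2,\qquad\|O\|_F\le\sqrt r,\tag{10}
$$
where $\mu=1.01$. Theorem 2 and line 4 give (10) with $\chi=\chi_q$. The last condition keeps each iterate bounded, so all expectations below are finite.

Put $\theta=1-\beta$, $\ N_t=\theta M_t$, $\ g_t=\nabla f(W_{t-1})$ and $\Delta_t=\|N_t-g_t\|_*$.

**Descent.** Let $\mathbb E_t$ condition on everything before the call $\operatorname{Orth}(M_t)$. By (10),
$$
\mathbb E_t\langle g_t,O_t\rangle\ge\frac{\|N_t\|_*}\chi-\mu\Delta_t\ge\frac{\|g_t\|_*}\chi-(1+\mu)\Delta_t.
$$
Inserting this in (5) and summing gives
$$
\frac1{\chi T}\sum_{t=1}^T\mathbb E\|g_t\|_*\le\frac D{\eta T}+\frac{L\eta\mu^2}2+\frac{1+\mu}T\sum_{t=1}^T\mathbb E\Delta_t.\tag{11}
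$$

**Bounding the momentum error.** The momentum recursion unrolls to
$$
N_t-g_t=-\beta^tg_1+\sum_{i=2}^t\beta^{t-i+1}(g_{i-1}-g_i)+\theta\sum_{i=1}^t\beta^{t-i}(G_i-g_i).
$$
Assumption 1 gives $\mathbb E\|g_{i-1}-g_i\|_*\le L\eta\mu$. The last term is a sum of martingale differences, and its mean squared Frobenius norm is at most $\theta^2\sigma^2/(B(1-\beta^2))\le\theta\sigma^2/B$. Together with (6), this gives
$$
\mathbb E\Delta_t\le\beta^t\sqrt{2LD}+\frac{L\eta\mu}\theta+\sigma\sqrt{\frac{r\theta}B}.
$$

**Averaging and tuning.** Let $R=\sqrt{LD/(\theta T)}$. By the choice of $\theta$, this equals the maximum in (4), and $\sigma\sqrt{r\theta/B}\le R$. By the choice of $\eta$, we have $D/(\eta T)=L\eta/\theta=R$. Also
$$\frac1T\sum_{t=1}^T\beta^t\le\min\Big\{1,\frac1{\theta T}\Big\}\le\frac1{\sqrt{\theta T}}.$$
The right side of (11) is therefore at most
$$\big(1+\mu^2/2+(1+\mu)(\sqrt2+\mu+1)\big)R\le9R.\qquad∎$$

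## C Muon with Scalar Scaling

**Proof of Theorem 3, part 1.** Let $x_i$ be the singular values of $M/\|M\|_F$. Put $s=\sum_ix_i$ and $A=\sum_ix_i\phi(x_i)$. Proposition 1 and Cauchy–Schwarz give
$$
A\ge\sum_ix_i^2=1,\qquad A\ge\sum_i\frac{x_i^2}{x_i+1/K}\ge\frac{s^2}{s+r/K}.
$$
Hence $s\le A+\sqrt{Ar/K}\le A(1+\sqrt{r/K})$. Since $\|O\|_{\rm op}\le1$, condition (10) holds with $\chi=1+\sqrt{r/K}$. ∎

**Proof of Theorem 3, part 2.** By translation, assume $W_0=0$. Put
$$
d=r-1,\qquad\lambda=\sqrt{d/K}\in[1,d],\qquad g=\frac18\sqrt{\frac{LD}{\max\{T,\lambda^2\}}}.
$$
Define $x(W)=W_{11}$ and $z(W)=\frac1d\sum_{i=2}^rW_{ii}$. The linear function $-g(x+\lambda z)$ has gradient
$$\bar G=-g\operatorname{diag}(1,\lambda/d,\dots,\lambda/d).$$

**The trajectory.** Answer every query with $\bar G$, and let $W_0,\dots,W_T$ be the resulting iterates. Write $x_t=x(W_t)$ and $z_t=z(W_t)$. Each $M_t$ is a positive multiple of $\bar G$. Let $y_t\in(0,1]$ be the top singular value of $M_t/\alpha_t$. By Proposition 1,
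$$
0\le\lambda(z_t-z_{t-1})=\lambda\eta_t\phi(y_t\lambda/d)\le\eta_ty_t\le\eta_t\phi(y_t)=x_t-x_{t-1}.\tag{12}
$$

**Interpolation.** Define $v:\mathbb R\to\mathbb R$ by $v(0)=0$ and
$$v'(x)=\min\big\{\tfrac L2\operatorname{dist}(x,\{x_0,\dots,x_T\}),\ 4g\big\}.$$
Let $u(W)=v(x(W))-g\,(x(W)+\lambda z(W))$. Then $\nabla u(W_t)=\bar G$ for every $t$. Moreover $\|\nabla u\|_*\le4\lambda g$ everywhere, and $u$ satisfies Assumption 1 with constant $L/2$.

Consider a step with $\Delta=x_t-x_{t-1}$. By (12), the linear part of $u$ falls by at most $2g\Delta$.

- If $\Delta\ge16g/L$, then $v'$ is concave on $[x_{t-1},x_t]$ and reaches $4g$. So $v$ rises by at least $2g\Delta$, and $u$ does not fall.
- If $\Delta<16g/L$, then $u$ falls by at most $32g^2/L$, because $v$ is nondecreasing.

Thus $u(W_t)\ge-32g^2T/L\ge-D/2$ for all $t\le T$.

**Truncation.** Let $F(0)=0$, and let $F'$ equal $1$ on $[-D/2,\infty)$, equal $0$ on $(-\infty,-3D/2]$, and be affine in between. Put $f=F\circ u$. Since $u$ is unbounded below, $f(W_0)-\inf f=D$. The smoothness constant of $f$ is at most
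$$L/2+(4\lambda g)^2/D\le3L/4.$$
Finally, $\nabla f(W_t)=\bar G$ for all $t\le T$, so the method produces this same trajectory on $f$. The claim follows from $\|\bar G\|_*\ge\lambda g$. ∎

## D Pre-Scaling Lemmas: Proofs

On every outcome $w_{j+1}\ge aw_j$. Therefore $J\le1+\log_ar$, and $w_j\le a^{-(J-1-j)}$ for $j<J$. Summing geometric series gives
$$\sum_{j<J}w_j^{1/4}\le20,\qquad\sum_{j<J}w_j^{1/8}\le37.\tag{13}$$
For $j<J$ we also have $rw_j^{1/4}\ge rw_0=\ell^2/c\ge140\ell$. Hence $k_j\ge1$ and
$$k_j\ge\frac{rw_j^{1/4}}{280\ell}.\tag{14}$$

**Proof of Lemma 1.** Drop the index $j$, and abbreviate $h=h(H)$, $\ \varphi=\varphi_\ell(H)$ and $\psi=\psi(H)$. We have
$$Y=PhHV^\top S,\qquad Xp_\ell(X^\top X)=P\varphi V^\top.$$
Hence $X_{j+1}=aPZV^\top$, where
$$Z=H-\tfrac12h(H^2+E)h\varphi=\psi-\tfrac12hEh\varphi.$$

**The symmetric factor.** For any complex vector $v$, Proposition 2 gives
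$$\|Zv-\psi v\|\le\tfrac\delta2\|hv\|\le\tfrac\delta{\sqrt2}\|Hv\|\le2\delta\|\psi v\|.$$
Thus
$$(1-2\delta)^2\psi^2\preceq Z^\top Z\preceq(1+2\delta)^2\psi^2.\tag{15}$$
In particular, $Z$ is invertible. Write its polar decomposition as $aZ=UH_{j+1}$, with $U$ orthogonal, and set $P_{j+1}=PU$. Then
$$\|H_{j+1}\|_{\rm op}\le\tfrac54\cdot1.1\cdot0.71<1,$$
so $X_{j+1}$ is admissible. Both Loewner bounds follow from (15), using $\psi^2\preceq H^2$ and $\psi^{-2}\preceq H^{-2}+6I$.

**The orthogonal factor.** Since $\psi\succeq H/2\succeq H^2/2$,
$$\operatorname{Re}v^*Zv\ge\tfrac12\|Hv\|^2-\tfrac\delta2\|hv\|^2\ge(\tfrac12-\delta)\|Hv\|^2.$$
The matrix $\psi-\frac12hEh$ is real symmetric. Therefore
$$
|\operatorname{Im}v^*Zv|\le\tfrac12|v^*hEh(I-\varphi)v|\le\tfrac\delta2\|hv\|\,\|h(I-\varphi)v\|\le\sqrt2\,\delta\gamma\|Hv\|^2.
$$
So $|\arg v^*Zv|\le4\delta\gamma$ for all $v\ne0$.

We now use a classical observation (cf. Horn and Steinberg, 1959). If $Uv=e^{i\vartheta}v$ with $v\ne0$ and $|\vartheta|\le\pi$, then
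$$a\,v^*Zv=e^{i\vartheta}\,v^*H_{j+1}v.$$
As $v^*H_{j+1}v>0$, this forces $|\vartheta|\le4\delta\gamma$. Since $U$ is normal, $\|P_{j+1}-P\|_{\rm op}=\|U-I\|_{\rm op}\le4\delta\gamma$. ∎

**Proof of Lemma 2.** The bound on $\sum\delta_j$ follows from (13). If $\rho r<1$, then $J=0$ and $\mathcal G$ always holds. So assume $r\ge\ell^2/c$.

Condition on a history in which round $j$ is executed and every earlier round met its bound. By Lemma 1, $X_j$ is admissible. The matrix $H_j^2+E_j$ is then the sample covariance of $k_j$ independent $\mathcal N(0,H_j^2)$ vectors. Put
$$u_j=\sqrt{r\nu_j}=\sqrt c\,r\,w_j^{1/2}/\ell.$$
Since $\nu_j\le r$, we have $u_j\ge\nu_j\ge\max\{1,\operatorname{tr}H_j^2\}$. By (14) and the choice of $c$,
$$
\frac{u_j}{k_j}\le280\sqrt c\,w_j^{1/4}\le1,\qquad C_0\sqrt{\frac{u_j}{k_j}}\le17C_0c^{1/4}w_j^{1/8}\le\delta_j.
$$
By (7), round $j$ violates its bound with conditional probability at most $e^{-u_j}$.

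Since $\nu_j\ge a^j$, we have $u_j\ge\sqrt r\,(1+j/10)$. Summing over the first violating round gives $\Pr(\mathcal G^c)\le2e^{-\sqrt r}$. Finally, $r\ge\ell^2/c$ implies $8re^{-\sqrt r/2}\le1$ and $e^{-\sqrt r/2}\le e^{-\ell}\le\gamma$. Hence $2e^{-\sqrt r}\le\gamma/(4r)$. ∎

**Proof of Lemma 3.** Lemma 1 applies to every round. Summing its rotation bound gives $\|P_J-P_0\|_{\rm op}\le\gamma/5$.

Since $\sum\delta_j\le1/20$, both $\prod(1+2\delta_j)^2$ and $\prod(1-2\delta_j)^{-2}$ are at most $5/4$. Unrolling the two Loewner bounds, with $\sum_{i\ge1}a^{-2i}=16/9$, gives
$$
H_j^2\preceq\tfrac54a^{2j}H_0^2\quad(j\le J),\qquad H_J^{-2}\preceq\tfrac54a^{-2J}H_0^{-2}+\tfrac{40}3I\preceq(2a^{-J}H_0^{-1}+4I)^2.
$$

Let $x_i$ be the eigenvalues of $H_0$. By $H_j\preceq I$ and Weyl's monotonicity theorem,
$$\|X_j\|_F^2\le\tfrac54\sum_i\min\{a^{2j}x_i^2,1\}.$$
Therefore
$$
\rho r<\nu_J=\sum_{j=0}^Ja^{J-j}\|X_j\|_F^2\le\tfrac54a^J\sum_ix_i\sum_{j\ge0}\min\Big\{a^jx_i,\frac1{a^jx_i}\Big\}.
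$$
The inner sum splits into two geometric series with ratio $4/5$ and terms at most $1$, so it is at most $10$. Thus $\rho r\le13a^Js$. ∎

**Proof of Theorem 2.**

**Cost.** Round $j$ uses $4\ell-1$ products to form $Y_j$. It uses $2\ell+1$ more to form $p_\ell(X_j^\top X_j)X_j^\top Y_j$, and one for the update. Each costs $mnk_j$. By (13), the total is at most
$$7\ell\,mn\sum_{j<J}k_j\le mnr.$$
The other operations cost $\mathcal O(mn+\ell nk_j)=\mathcal O(mn)$ per round. This proves part 1.

**Alignment on $\mathcal G$.** Put $\zeta=30/(\rho K)$, so that $\chi_q=1+2\zeta$. On $\mathcal G$, the matrix $O=P_J\phi(H_J)V^\top$ has operator norm at most $1$ and passes the test in line 4. By Lemma 3,
$$\langle X_0,O\rangle=\operatorname{tr}\big(H_0P_0^\top P_J\phi(H_J)\big)\ge\operatorname{tr}(H_0\phi(H_J))-\gamma s/5.\tag{16}$$
Take square roots in the second bound of Lemma 3 and apply Proposition 1:
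$$\phi(H_J)^{-1}\preceq I+\frac{H_J^{-1}}K\preceq\Big(1+\frac4K\Big)I+\frac{2a^{-J}}KH_0^{-1}.$$
Invert this inequality and take the trace against $H_0$. Cauchy–Schwarz and the third bound of Lemma 3 then give
$$
\operatorname{tr}(H_0\phi(H_J))\ge\sum_i\frac{x_i^2}{(1+4/K)x_i+2a^{-J}/K}\ge\frac{s^2}{(1+4/K)s+2ra^{-J}/K}\ge\frac s{1+\zeta}.\tag{17}
$$

**Expectations.** Off $\mathcal G$, line 4 ensures $\|O\|_{\rm op}\le\sqrt r$. Lemma 2 and (8) give
$$\mathbb E\|O\|_{\rm op}^2\le1+\gamma/4\le1+\frac1{100K}.$$
Similarly, (16) and (17) give
$$
\frac{\mathbb E\langle X_0,O\rangle}s\ge\frac1{1+\zeta}-\frac\gamma5-(1+\sqrt r)\Pr(\mathcal G^c)\ge\frac1{1+\zeta}-\gamma.\tag{18}
$$
Since $\zeta=30\ell^2/(cK)$, inequality (8) implies
$$
\gamma\le\frac16\min\Big\{\zeta,\frac1\zeta\Big\}\le\frac{\zeta}{(1+\zeta)(1+2\zeta)}=\frac1{1+\zeta}-\frac1{1+2\zeta}.
$$
So the right side of (18) is at least $1/\chi_q$. This proves part 2.

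**Polar approximation.** Work on $\mathcal G$. A unit vector in the range of $\Pi_\tau$ has the form $Vy$ with $\|y\|=1$ and $\|H_0^{-1}y\|\le r/(\tau s)$. Proposition 1 implies $0\le1-\phi(x)\le1/(Kx)$. By Lemma 3,
$$
\|(O-\operatorname{Polar}(M))Vy\|\le\frac\gamma5+\frac{\|H_J^{-1}y\|}K\le\frac\gamma5+\frac1K\Big(\frac{26}{\rho\tau}+4\Big)\le\frac{2\zeta}\tau.
$$
This proves part 3. ∎

**Proof of Corollary 1.** On $\mathcal G$ we have $H_J/2\preceq\tilde\phi(H_J)\preceq I$. So (16) and the second-moment bound remain valid. Inequality (17) with $q=0$ gives
$$\operatorname{tr}(H_0\tilde\phi(H_J))\ge\frac{s}{2(1+\zeta)}.$$
Here $\zeta\ge1$, so $\gamma\le1/(6\zeta)\le1/(3(1+\zeta))$. Repeating (18) yields
$$\frac{\mathbb E\langle X_0,O\rangle}s\ge\frac1{2(1+\zeta)}-\gamma\ge\frac1{6\chi_0}.$$
Thus (10) holds with $\chi=6\chi_0$, and Appendix B applies. ∎
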